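\documentclass[journal]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,bm,booktabs,cite}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\N}{\mathbb{N}}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\lin}{\mathrm{lin}}
\newcommand{\Poi}{\mathrm{Poi}}
\allowdisplaybreaks

\begin{document}

\title{Asymptotically Optimal Linear Codes for Zero-Error Stop Feedback at Every Erasure Probability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study zero-error variable-length stop-feedback (VLSF) codes with $2^k$ messages on the binary erasure channel with erasure probability $p$. We prove that the best linear code needs $k+\Psi(kp)+O(k^{-1/2}\ln^2k)$ unerased symbols on average, uniformly in $p\in(0,1)$. The function $\Psi$ is the value of an optimization over Markov chains on the integers, and it tends to the Erd\H{o}s--Borwein constant as $kp\to\infty$. The bound is attained by systematic transmission followed by random parity checks in echelon form. For each fixed $k$, we show that the fountain code of Devassy \emph{et al.} is optimal among linear codes in the limit $p\to1$. Their $23.4\%$ backoff at $k=3$ is therefore the worst case over $p$ for linear codes, although nonlinear codes do better. Finally, for unrestricted codes with $k\to\infty$ and $kp\to\lambda\in(0,1/4]$, we determine the minimum overhead to within $1\%$. The code used for this result has quadratic parity checks and outperforms every linear code.
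\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{transmitter} with stop feedback sends the symbols of a fixed codeword until the receiver acknowledges the message. It learns nothing else about the channel outputs. This is the variable-length stop-feedback (VLSF) model of Polyanskiy \emph{et al.} \cite{Polyanskiy2011}. On the binary erasure channel (BEC), full feedback delivers $k$ bits with exactly $k$ unerased symbols. The price of stop feedback is the expected number of additional unerased symbols, which we call the \emph{overhead}.

Devassy \emph{et al.} \cite{Devassy2016} showed that random linear fountain coding (RLFC) has overhead below the Erd\H{o}s--Borwein constant $c=1.6066\ldots$; see also \cite{Heidarzadeh2019}. Their bound falls $23.4\%$ short of capacity at $k=3$, and they asked whether this loss can be avoided. Yang and Wesel \cite{Yang2023} reduced it by sending the message bits first. Their scheme, systematic transmission followed by RLFC (ST-RLFC), has an overhead that vanishes with the erasure probability $p$. They left open how to close the gap to the converse. The converse used in both papers also holds under full feedback, where the exact optimum is known \cite{Devassy2016,Yavas2026}, so it allows zero overhead.

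This paper closes the gap asymptotically for linear codes, the class to which both schemes belong. Doing so takes a new converse and a new code. In the code, each message bit is assigned a random time at which it enters the parity checks. We call it \emph{systematic transmission followed by echelon fountain coding (ST-EFC)}. The converse shows that, when erasures are few, every linear code is essentially dominated by a code of this form.

The closest earlier converses concern coverage depth in DNA storage. Kong \emph{et al.} \cite{Kong2026} and Gross \emph{et al.} \cite{Gross2026} proved that simplex codes minimize the mean number of independently sampled columns needed for full rank. Gross \emph{et al.} also proved that Hamming codes are optimal, by averaging a log-concave polynomial over the general linear group. We borrow this averaging idea. A VLSF code must perform well at all lengths at once, so we average only over the matrices that respect the order of transmission.

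We obtain the following results for zero-error codes with $2^k$ messages.
\begin{itemize}
\item The minimum overhead of linear codes is $\Psi(kp)+O(k^{-1/2}\ln^2k)$, uniformly in $p$. We evaluate $\Psi(\lambda)$ explicitly for $\lambda\le\lambda_0\approx0.86$ and show that it tends to $c$ as $\lambda\to\infty$. The lower bound $c$ for $kp\to\infty$ extends to all codes whose stopping time depends only on the erasure pattern.
\item For each fixed $k$, the bound of Devassy \emph{et al.} is tight for linear codes as $p\to1$.
\item For unrestricted codes with $k\to\infty$ and $kp\to\lambda\in(0,1/4]$, we give converse and achievability bounds that differ by less than $1\%$. Both equal $\lambda^2/2-\lambda^3/3+O(\lambda^4)$.
\end{itemize}

Section \ref{sec:prelim} gives the definitions and the earlier results that we use. Section \ref{sec:main} describes the scheme and states the theorems. Section \ref{sec:proofs} proves them, and Section \ref{sec:conclusion} discusses what is left open.

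\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

Throughout, $p\in(0,1)$ and $C=1-p$. We write $\N=\{0,1,\dots\}$, $[n]=\{1,\dots,n\}$ and $x^+=\max\{x,0\}$. The $i$th unit vector is $\bm e_i$, and $\E[X;A]$ is the expectation of $X$ times the indicator of the event $A$. A Poisson variable of mean $\lambda$ is denoted by $\Poi(\lambda)$. Constants implied by $O(\cdot)$ are absolute unless a fixed parameter is indicated.

Define
\begin{align}
c_m\triangleq\sum_{j=1}^m\frac1{2^j-1},\qquad c\triangleq c_\infty,
\end{align}
with $c_m=0$ for $m\le0$. For $m\ge0$ we have $2^{-m}\le c-c_m\le2^{1-m}$. A uniform vector lies in a given subspace of codimension $j$ with probability $2^{-j}$. Hence it takes $m+c_m$ uniform vectors on average to span $\F^m$. Summing the tail probabilities of this spanning time gives
\begin{align}
\sum_{s\ge0}\Big(1-\prod_{j=s+1}^{s+m}(1-2^{-j})\Big)=c_m,\quad 0\le m\le\infty.\label{eq:cm}
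\end{align}
For $m\le r$, the probability that $m$ uniform nonzero vectors of $\F^r$ are linearly independent is
\begin{align}
H(r,m)\triangleq\prod_{i=0}^{m-1}\frac{2^r-2^i}{2^r-1}\le\prod_{j=r-m+1}^{r}\!\!(1-2^{-j})+m2^{-r}.\label{eq:H}
\end{align}
The inequality holds because the last product equals $(1-2^{-r})^mH(r,m)$ and $H(r,m)\le1$.

\subsection{VLSF Codes}

\begin{definition}
A zero-error VLSF code assigns a binary sequence $X_1,X_2,\dots$ to each of the equiprobable messages $\bm b\in\F^k$. The decoder observes this sequence through a BEC$(p)$ up to a stopping time $\tau$, and must then output $\bm b$ with probability one. The \emph{overhead} of the code is $C\E[\tau]-k$.

The code is \emph{linear} if $X_n=\langle\bm g_n,\bm b\rangle$ for fixed vectors $\bm g_n\in\F^k$. It is \emph{pattern-based} if $\tau$ is a function of the erasure pattern alone.
\end{definition}

Let $\Delta(k,p)$ and $\Delta_\lin(k,p)$ be the infima of the overhead over all codes and over linear codes. Common randomness changes neither quantity, since some member of a random ensemble is at least as good as the average.

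The best stopping rule is to stop as soon as only one message is compatible with the output. For a linear code, this happens when the unerased $\bm g_n$ first span $\F^k$. This is the rank decoder of \cite{Devassy2016}, and it is pattern-based. By Wald's identity, $C\E[\tau]$ is the mean number of unerased symbols up to time $\tau$. So the overhead of a linear code is the mean number of unerased symbols that fail to increase the rank. We call these symbols \emph{wasted}.

\subsection{Previous Results}

\begin{theorem}[Devassy \emph{et al.}, Corollary 6 and Theorem 9 of \cite{Devassy2016}]\label{thm:devassy}
For all $k\ge1$ and all $p$,
\begin{align}
0\le\Delta(k,p)\le\Delta_\lin(k,p)\le(1-2^{-k})(k+c_k)-k.
\end{align}
\end{theorem}

The upper bound comes from independent uniform nonzero vectors $\bm g_n$. In our notation, the improvement of Yang and Wesel reads as follows.

\begin{theorem}[Yang and Wesel, Theorem 3 of \cite{Yang2023}]\label{thm:yang}
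Let $N'$ be binomial with parameters $k$ and $p$. The ST-RLFC ensemble has overhead $(1-2^{-k})\E[N'+c_{N'}]-kp$.
\end{theorem}

When $k\to\infty$ and $kp\to\lambda$, this overhead tends to $\E[c_N]$ with $N\sim\Poi(\lambda)$. We also need the following fact, whose matroid case is due to Anari \emph{et al.} \cite{Anari2018}.

\begin{theorem}[Br\"and\'en and Huh, Theorems 2.30 and 3.10 of \cite{Branden2020}]\label{thm:BH}
Let $\mathcal A\subset\N^V$ be a nonempty set of vectors with a common coordinate sum, where $V$ is finite. Suppose that whenever $\alpha,\beta\in\mathcal A$ and $\alpha_i>\beta_i$, there is a $j$ with $\alpha_j<\beta_j$ and $\alpha-\bm e_i+\bm e_j\in\mathcal A$. Then $\sum_{\alpha\in\mathcal A}\prod_vx_v^{\alpha_v}/\alpha_v!$ is log-concave on the positive orthant.
\end{theorem}

\section{Minimum Overhead of VLSF Codes over BECs}\label{sec:main}

We first describe the scheme and its optimality among linear codes. We then turn to short messages and to nonlinear codes.

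\subsection{ST-EFC Scheme}

A \emph{profile} is a probability distribution $w=(w_1,w_2,\dots)$ on the positive integers. Each message bit $b_i$ draws a \emph{level} $\ell_i$ from $w$, independently of the others. The channel inputs are $X_i=b_i$ for $i\in[k]$, followed by the checks
\begin{align}
X_{k+j}=\bigoplus_{i=1}^kh_{j,i}b_i,\quad
h_{j,i}=\begin{cases}0,&j<\ell_i,\\1,&j=\ell_i,\\\text{a fair bit},&j>\ell_i,\end{cases}\label{eq:encoder}
\end{align}
where the fair bits are independent.

The profile $w_j=2^{-j}$ makes all coefficients fair bits, which is ST-RLFC except that the zero check is allowed. The profile $w_1=1$ sends the overall parity and then a random fountain, a concatenation studied by L\'azaro Blasco and Liva \cite{Lazaro2011}. Checks on nested sets of bits also appear in \cite{Sejdinovic2009}, where they serve unequal error protection.

To measure the quality of a profile, suppose that $N\sim\Poi(\lambda)$ message bits are erased and that no check is erased. The numbers $N_j$ of erased bits of level $j$ are then independent $\Poi(\lambda w_j)$ variables. Let $D_j$ be the number of erased bits of level at most $j$, minus the rank of the first $j$ checks on those bits. Then $D_0=0$ and
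\begin{align}
D_j=D_{j-1}+N_j-1+Z_j,\label{eq:chain}
\end{align}
where $Z_j$ indicates that check $j$ does not increase the rank. If $N_j\ge1$, the check contains a new unknown, so $Z_j=0$. If $N_j=0$, the check is uniform on the earlier unknowns, so $Z_j=1$ with conditional probability $2^{-D_{j-1}}$.

Let $R$ be the number of checks needed to decode. We have $R\le r$ exactly when $D_r=0$ and $N_j=0$ for all $j>r$. The mean number of wasted checks is therefore
\begin{align}
\psi(\lambda,w)&\triangleq\E[R-N]\notag\\
&=\sum_{r\ge0}\Big(1-\e^{-\lambda\sum_{j>r}w_j}\Prob[D_r=0]\Big)-\lambda.
\end{align}
We define
\begin{align}
\Psi(\lambda)\triangleq\inf_w\psi(\lambda,w).
\end{align}

\subsection{Optimality Among Linear VLSF Codes}

Our main result is the following.

\begin{theorem}\label{thm:main}
For all $k\ge2$ and $p\in(0,1)$,
\begin{align}
\Delta_\lin(k,p)=\Psi(kp)+O\Big(\frac{\ln^2k}{\sqrt k}\Big),\label{eq:main}
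\end{align}
with an implied constant independent of $k$ and $p$. The ST-EFC scheme with a suitable profile attains the right-hand side.
\end{theorem}
\begin{IEEEproof}See Section \ref{sec:pf-main}.\end{IEEEproof}

The next theorem describes $\Psi$. Let $\lambda_0\approx0.86$ be the positive root of $\phi(\lambda)=1$, where
\begin{align}
\phi(\lambda)\triangleq\sum_{n\ge1}\frac{\lambda^n}{n!\,(2^n-1)}.
\end{align}

\begin{theorem}\label{thm:Psi}
Let $\lambda>0$ and $N\sim\Poi(\lambda)$.
\begin{itemize}
\item[1)] $c-(\lambda+2)\e^{-\lambda/2}\le\Psi(\lambda)\le\E[c_{N-1}]<c$.
\item[2)] $\Psi(\lambda)=\E[c_{N-1}]$ if and only if $\lambda\le\lambda_0$. In this case $w_1=1$ is the unique optimal profile.
\item[3)] For each $J$ and all sufficiently large $\lambda$, every profile supported on at most $J$ levels is suboptimal.
\end{itemize}
\end{theorem}
\begin{IEEEproof}See Section \ref{sec:pf-Psi}.\end{IEEEproof}

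Thus ST-RLFC is asymptotically optimal among linear codes when $kp\to\infty$. It is strictly suboptimal when $k\to\infty$ and $kp\to\lambda\in(0,\infty)$. For small $\lambda$, its overhead is about $\lambda$, whereas the optimum is about $\lambda^2/2$.

For large $kp$, the converse does not need linearity.

\begin{theorem}\label{thm:pattern}
For every integer $r\ge1$, every pattern-based zero-error code with $2^k$ messages has overhead at least
\begin{align}
c-c\,2^r\e^{-kp/2}-\frac{r^2+r+2}{2^r}-\frac{r^3}{2k}.
\end{align}
In particular, its overhead is at least $c-o(1)$ as $kp\to\infty$.
\end{theorem}
\begin{IEEEproof}See Section \ref{sec:pf-pattern}.\end{IEEEproof}

\subsection{Backoff at a Fixed Message Length}

\begin{theorem}\label{thm:fixed}
For all $k\ge1$ and $p\in(0,1)$, every linear zero-error code satisfies
\begin{align}
\E[\tau]\ge\frac{(1-2^{-k})(k+c_k)}{\ln(1/p)}.
\end{align}
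Hence $\Delta_\lin(k,p)$ tends to the upper bound of Theorem \ref{thm:devassy} as $p\to1$.
\end{theorem}
\begin{IEEEproof}See Section \ref{sec:pf-fixed}.\end{IEEEproof}

The backoff of a code from capacity is $1-k/(C\E[\tau])$. Yang and Wesel showed that a backoff below $23.4\%$ is achievable at $k=3$ for each $p$. The worst case over $p$ depends on whether nonlinear codes are allowed.

\begin{corollary}
Let $k=3$. The supremum over $p$ of the least backoff is exactly $11/47\approx23.4\%$ for linear codes. For unrestricted codes it is at most $53/257\approx20.6\%$.
\end{corollary}
\begin{IEEEproof}
The first claim follows from Theorems \ref{thm:devassy} and \ref{thm:fixed}, since $\frac78(3+c_3)=\frac{47}{12}$. For the second, use the balanced ensemble of \cite[Theorem 8]{Devassy2016}, in which each symbol equals $1$ on four uniformly chosen messages. A given set of $j$ other messages agrees with the transmitted one in a symbol with probability $\binom3j/\binom7j$. Inclusion--exclusion gives
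\begin{align*}
C\E[\tau]=1+\sum_{t\ge1}\Big(7\big(\tfrac37\big)^t-21\big(\tfrac17\big)^t+35\big(\tfrac1{35}\big)^t\Big)=\frac{257}{68},
\end{align*}
which is a backoff of $53/257$.
\end{IEEEproof}

\subsection{Nonlinear VLSF Codes with Few Erasures}

Nonlinear codes also help when erasures are few. Consider the code that sends $\bm b$, then the overall parity, and then
\begin{align}
X_{k+j}=\langle\bm g_j,\bm b\rangle\oplus\bigoplus_{i<i'}b_ib_{i'},\quad j\ge2,\label{eq:quad}
\end{align}
where the $\bm g_j$ are independent and uniform on $\F^k$. It is nearly optimal among all codes when $kp$ is small.

\begin{theorem}\label{thm:nonlinear}
Let $k\to\infty$ and $kp\to\lambda\in(0,\infty)$, and let $N\sim\Poi(\lambda)$. The code \eqref{eq:quad} gives
\begin{align}
\limsup\Delta(k,p)\le\E[c_{N-1}]-\tfrac13\Prob[N=3].\label{eq:nl-upper}
\end{align}
If $\lambda\le1/4$, then
\begin{align}
\liminf\Delta(k,p)\ge\Prob[N=2]+\Prob[N=3].\label{eq:nl-lower}
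\end{align}
\end{theorem}
\begin{IEEEproof}See Section \ref{sec:pf-nonlinear}.\end{IEEEproof}

The two bounds differ by $\E[c_{N-1};N\ge4]$, which is less than $1\%$ of \eqref{eq:nl-lower} for $\lambda\le1/4$. Both equal $\lambda^2/2-\lambda^3/3+O(\lambda^4)$, while $\Psi(\lambda)=\lambda^2/2-5\lambda^3/18+O(\lambda^4)$. By Theorems \ref{thm:main} and \ref{thm:Psi}, the quadratic code asymptotically outperforms all linear codes whenever $0<\lambda\le\lambda_0$. Table \ref{tab} gives numerical values.

\begin{table}[t]
\centering
\caption{Limiting overhead as $k\to\infty$ and $kp\to\lambda$}\label{tab}
\begin{tabular}{ccccc}
\toprule
$\lambda$&ST-RLFC&Best linear&Bound \eqref{eq:nl-upper}&Bound \eqref{eq:nl-lower}\\
\midrule
$0.10$&$0.0967$&$0.004731$&$0.004681$&$0.004675$\\
$0.25$&$0.2304$&$0.02724$&$0.02656$&$0.02637$\\
\bottomrule
\end{tabular}
\end{table}

\section{Proofs}\label{sec:proofs}

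Several proofs use the following lemma.

\begin{lemma}\label{lem:avg}
Let $\nu$ be a distribution on $\F^r$, and let $\bar\nu$ be the average of its images under a group of invertible matrices. Draw $m$ independent samples. Replacing $\nu$ by $\bar\nu$ decreases neither the probability that they are linearly independent nor the probability that they span $\F^r$.
\end{lemma}
\begin{IEEEproof}
Each probability equals $m!\sum_{\alpha\in\mathcal A}\prod_v\nu(v)^{\alpha_v}/\alpha_v!$, where $\mathcal A$ is the set of multiplicity vectors for which the event occurs. We check the hypothesis of Theorem \ref{thm:BH}. For linear independence, it is the usual exchange property.

For spanning, let $\alpha_i>\beta_i$. If the support of $\alpha-\bm e_i$ spans, any $j$ with $\alpha_j<\beta_j$ works. Otherwise this support spans a hyperplane, $\alpha_i=1$ and $\beta_i=0$. Choose $j$ in the support of $\beta$ and outside the hyperplane. Then $\alpha_j=0<\beta_j$ and $\alpha-\bm e_i+\bm e_j\in\mathcal A$.

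So both probabilities are log-concave in $\nu$, and by continuity this holds on the closed simplex. They are also invariant under invertible matrices. Jensen's inequality completes the proof.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:pf-main}

Put $\lambda=kp$. We use Theorems \ref{thm:Psi} and \ref{thm:pattern}, which are proved independently below. Both $\Delta_\lin$ and $\Psi$ lie in $[0,c]$, so we may assume that $k$ is large.

\emph{Many erasures.} Suppose $\lambda>4\ln k$. Theorem \ref{thm:pattern} with $r=\lceil\log_2k\rceil$ gives $\Delta_\lin\ge c-O(k^{-1}\ln^3k)$. The profile $w_1=1$ has overhead at most $c$, because its first check is never wasted and its later checks are uniform. Part 1) of Theorem \ref{thm:Psi} gives $\Psi(\lambda)=c-O(1/k)$. This proves the theorem in this range. From now on, $\lambda\le4\ln k$.

\emph{Achievability.} Fix a profile $w$. Let $\omega_m$ be the mean number of wasted checks when $m$ message bits and no checks are erased, so that $\psi(\lambda,w)=\E[\omega_N]$. Let $\ell$ be the largest level of an erased bit, with $\ell=0$ if there is none. Decoding takes at least $\ell$ checks, so $\E[\ell]\le m+\omega_m$.

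Now allow checks to be erased, keeping the same coefficients. An unerased check among the first $\ell$ that is wasted now was also wasted before. The checks after the first $\ell$ are uniform on the erased bits. They waste $c_d\le c$ symbols on average, where $d$ is the rank deficiency after check $\ell$. This deficiency is unchanged unless one of the first $\ell$ checks is erased. Hence the mean waste is at most $\omega_m+cp(m+\omega_m)$.

For $m\le k$, we have
\begin{align*}
\binom km p^m(1-p)^{k-m}&\le\frac{\e^{-\lambda}\lambda^m}{m!}\exp\Big(pm-\frac{m(m-1)}{2k}\Big)\\
&\le\frac{\e^{-\lambda}\lambda^m}{m!}\exp\Big(\frac{(\lambda+1)^2}{2k}\Big).
\end{align*}
The overhead of ST-EFC is therefore at most
\begin{align}
(1+cp)\,\e^{(\lambda+1)^2/(2k)}\,\psi(\lambda,w)+cp\lambda.
\end{align}
Choosing $w$ with $\psi(\lambda,w)\le\Psi(\lambda)+1/k$ makes this $\Psi(\lambda)+O(k^{-1}\ln^2k)$.

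\emph{Converse.} Consider a linear code with $\E[\tau]<\infty$. It need not be systematic. Let $r_0$ be the least $r$ such that $\bm g_1,\dots,\bm g_{k+r}$ span $\F^k$. For $r\ge r_0$, the linear relations among these vectors form a space of dimension $r$. These spaces are nested after padding with zeros. We can therefore choose an infinite matrix whose first $r$ rows form a parity-check matrix for the first $k+r$ symbols, for every $r\ge r_0$. Let $\bm h_i$ be its $i$th column, and let $\bm h_i^r$ consist of the first $r$ entries of $\bm h_i$.

If $\tau\le k+r$, then $r\ge r_0$ and no nonzero codeword of length $k+r$ is supported on the erased positions. In particular, the vectors $\bm h_i^r$ with $i\in[k]$ erased are linearly independent. Let $\nu_r$ be the empirical distribution of $\bm h_1^r,\dots,\bm h_k^r$. Let $Q_m(\nu)$ be the probability that $m$ independent samples from $\nu$ are linearly independent. Exactly $k^mQ_m(\nu_r)/m!$ subsets of $[k]$ of size $m$ index independent columns. Hence
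\begin{align}
\Prob[\tau\le k+r]&\le\sum_{m=0}^k\frac{\lambda^m}{m!}(1-p)^{k-m}Q_m(\nu_r)\notag\\
&\le\E[Q_N(\nu_r)]+\epsilon,\label{eq:poissonize}
\end{align}
where $N\sim\Poi(\lambda)$ and $\epsilon=\E[\e^{pN}]-1=O(k^{-1}\ln^2k)$.

Let $L=\lceil\sqrt k\rceil$. Let $\ell_i$ be the position of the first $1$ in $\bm h_i$, or $L$ if there is none before position $L$. Let $w$ be the empirical distribution of $\ell_1,\dots,\ell_k$.

For $r<L$, apply Lemma \ref{lem:avg} to $\nu_r$ with the group of lower triangular matrices with unit diagonal. Two nonzero vectors lie in the same orbit exactly when their first $1$ is in the same position. So $\bar\nu_r$ is the law of $(h_{1,i},\dots,h_{r,i})$ in \eqref{eq:encoder} under the profile $w$. The same profile serves for every $r<L$. With $R$ defined by this profile, $\E[Q_N(\nu_r)]\le\Prob[R\le r]$. Since $\tau\ge k$, summing \eqref{eq:poissonize} over $r<L$ gives
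\begin{align}
\E[\tau]-k\ge S-L\epsilon,\qquad S\triangleq\E[\min\{R,L\}].\label{eq:S}
\end{align}

We claim that $S\ge\lambda+\Psi(\lambda)-O(k^{-1/2}\ln^2k)$. This is clear if $S\ge\lambda+c$. Otherwise $\Prob[R>L]\le S/L=O(k^{-1/2}\ln k)$. All checks after the first $L$ are uniform, so
\begin{align*}
\E[(R-L)^+]&\le\E[N+c;R>L]\\
&\le(20\ln k+c)\Prob[R>L]\\
&\quad+\E[N+c;N>20\ln k].
\end{align*}
The last term is at most $2^{-10\ln k}\E[2^N]=O(1/k)$. The claim follows because $S+\E[(R-L)^+]=\E[R]\ge\lambda+\Psi(\lambda)$.

Finally,
\begin{align}
C\E[\tau]-k=C\big(\E[\tau]-k-kp\big)-kp^2.\label{eq:convert}
\end{align}
Together with \eqref{eq:S}, the claim and $p=O(k^{-1}\ln k)$, this proves Theorem \ref{thm:main}.

\subsection{Proof of Theorem \ref{thm:Psi}}\label{sec:pf-Psi}

\emph{Part 1).} With $w_1=1$, the first check leaves deficiency $(N-1)^+$ and the later checks are uniform. So this profile has $\psi=\E[c_{N-1}]$.

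For the lower bound, apply Lemma \ref{lem:avg} with the general linear group. The average $\bar\nu$ is uniform on the nonzero vectors apart from an atom at zero. Hence $Q_m(\nu)\le H(r,m)$ for every distribution $\nu$ on $\F^r$. By \eqref{eq:cm} and \eqref{eq:H}, every profile satisfies
\begin{align*}
\omega_m&\ge\sum_{s\ge0}\big(1-H(m+s,m)\big)\\
&\ge c_m-m2^{1-m}\ge c-(m+1)2^{1-m}.
\end{align*}
Averaging over $m\sim\Poi(\lambda)$ gives the bound.

\emph{Part 2).} Condition on $N_1,N_2,\dots$, and let $G$ be the number of nonzero $N_j$. Call step $j$ a \emph{descent} if $N_j=0$ and $Z_j=0$. The chain \eqref{eq:chain} decreases only at descents, and it decreases there by one. There are exactly $N-G$ descents, and the chain ends at zero. So the $i$th descent from the end starts at a state of at most $i$.

At a step with $N_j=0$ and $D_{j-1}=d\ge1$, the probability of waste is $1/(2^d-1)$ times the probability of a descent. Such steps therefore waste at least $c_{N-G}$ checks on average. If $N_1=0<N$, the first check is wasted as well, at state zero. Thus
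\begin{align}
\psi(\lambda,w)\ge\Prob[N_1=0<N]+\E[c_{N-G}].\label{eq:descent}
\end{align}

Let $\lambda\le\lambda_0$, and put $u=\lambda(1-w_1)<1$. Then $N-N_1\sim\Poi(u)$ is independent of $N_1$. If $N_1\ge1$, then $N-G\ge N_1-1$, so
\begin{align*}
c_{N-1}-c_{N-G}\le\frac{N-N_1}{2^{N_1}-1}.
\end{align*}
Using $c_{N-G}\ge0$ when $N_1=0$, we obtain from \eqref{eq:descent}
\begin{align*}
&\e^\lambda\big(\psi(\lambda,w)-\E[c_{N-1}]\big)\\
&\qquad\ge\sum_{m\ge1}\frac{u^m}{m!}(1-c_{m-1})-u\e^u\phi(\lambda-u).
\end{align*}
The sum is at least $u-u^3/4$, because $c_0=0$, $c_1=1$ and $c<2$. Since $\phi'\ge1$ and $\phi(\lambda)\le1$, we have $\phi(\lambda-u)\le1-u$. So the subtracted term is at most $u(1-u)\e^u\le u-u^3/2$. The difference is at least $u^3/4$, and $w_1=1$ is the unique optimal profile.

Now fix $\lambda>\lambda_0$, and take $w=(1-u/\lambda,u/\lambda,0,\dots)$. The conditional mean waste is $c_{N-1}$ if $N_2=0$. It is $1+c_{N-1}$ if $N_1=0<N_2$, and $c_{N-2}$ otherwise. As $u\to0$,
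\begin{align*}
\psi(\lambda,w)-\E[c_{N-1}]=u\e^{-\lambda}\big(1-\phi(\lambda)\big)+O(u^2),
\end{align*}
which is negative for small $u$.

\emph{Part 3).} If $w$ is supported on at most $J$ levels, then \eqref{eq:descent} gives
\begin{align}
\psi(\lambda,w)\ge\E[c_{N-J}]\ge c-2^{J+1}\e^{-\lambda/2}.\label{eq:Jlevels}
\end{align}
Let $K=J+2$. Take $w_j=2\cdot3^{-j}$ for $j<K$ and $w_K=3^{1-K}$. Since $D_{j-1}\ge\sum_{i<j}N_i-(j-1)$, for $j\le K$ we have
\begin{align*}
\Prob[Z_j=1]\le2^{j-1}\exp\Big(-\lambda w_j-\frac\lambda2\sum_{i<j}w_i\Big)=o(\e^{-\lambda/2})
\end{align*}
as $\lambda\to\infty$. If $Z_1=\dots=Z_K=0$, then $D_K=N-K$. Therefore
\begin{align*}
\psi(\lambda,w)&\le\E[c_{N-K}]+(1+c)\sum_{j\le K}\Prob[Z_j=1]\\
&\le c-\E[2^{K-N};N\ge K]+o(\e^{-\lambda/2})\\
&=c-(2^{J+2}-o(1))\e^{-\lambda/2}.
\end{align*}
For large $\lambda$ this is below the bound in \eqref{eq:Jlevels}, which proves Theorem \ref{thm:Psi}.

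\subsection{Proof of Theorem \ref{thm:pattern}}\label{sec:pf-pattern}

For $\mathcal C\subset\F^n$, call a set of coordinates \emph{deletable} if the words of $\mathcal C$ remain distinct after those coordinates are removed. The next lemma combines the Hamming bound with the symmetrization of Motzkin and Straus \cite{Motzkin1965}. Related bounds for matroids appear in \cite{vanderPol2025}.

\begin{lemma}\label{lem:hamming}
Let $\mathcal C\subset\F^n$ have size $2^{n-r}$, and let $m\le r$. If $m$ coordinates are drawn independently from any distribution $\nu$ on $[n]$, the probability $P(\nu)$ that they are distinct and form a deletable set is at most $H(r,m)$.
\end{lemma}
\begin{IEEEproof}
We use induction on $m$, the cases $m\le1$ being trivial. Choose a maximizer $\nu$ of $P$ with minimal support $I$. We may assume $P(\nu)>0$.

If a pair $\{i,j\}\subset I$ were not deletable, $P$ would be affine as mass moves between $i$ and $j$. We could then shrink the support without decreasing $P$. So every pair in $I$ is deletable. It follows that $\mathcal C$ and its translates $\mathcal C+\bm e_i$, $i\in I$, are pairwise disjoint. Hence $|I|\le2^r-1$, and some $v\in I$ has $\nu(v)\ge1/(2^r-1)$.

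At a maximizer, the partial derivatives of $P$ on $I$ are equal. By homogeneity, each equals $mP(\nu)$. So $P(\nu)$ is the conditional probability of the event given that the first draw is $v$. Removing $v$ leaves a code of length $n-1$ and the same size. By induction,
\begin{align*}
P(\nu)\le\Big(\frac{2^r-2}{2^r-1}\Big)^{m-1}H(r-1,m-1)=H(r,m),
\end{align*}
as required.
\end{IEEEproof}

Say that a set of positions \emph{separates} if all $2^k$ codewords are distinct on it. A pattern-based zero-error decoder can stop only when the unerased positions separate. A separating set has at least $k$ elements.

Let $0\le s<r$ and $n\ge k+r$. Generate a uniform $(k+s)$-subset of $[n]$ by choosing a uniform $(k+r)$-subset and removing $r-s$ of its elements. The result separates only if the larger set separates and the removed elements are deletable from the code on that set. Drawing them with replacement produces a repetition with probability at most $r^2/(2k)$. By Lemma \ref{lem:hamming} and \eqref{eq:H}, the subset fails to separate with probability at least
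\begin{align*}
a_s\triangleq\Big(1-\prod_{j>s}(1-2^{-j})-\frac{r+1}{2^r}-\frac{r^2}{2k}\Big)^+.
\end{align*}
The terms with $s\ge r$ in \eqref{eq:cm} sum to at most $2^{1-r}$, so
\begin{align}
\sum_{s<r}a_s\ge c-\frac{r^2+r+2}{2^r}-\frac{r^3}{2k}.\label{eq:as}
\end{align}

Let $B_n$ be the number of unerased symbols among the first $n$. We always have $\Prob[\tau>n]\ge\Prob[B_n<k]$, and for $n\ge k+r$ we have
\begin{align*}
\Prob[\tau>n]\ge\Prob[B_n<k]+\sum_{s<r}a_s\Prob[B_n=k+s].
\end{align*}
The quantity $C\Prob[B_n=t]$ is the probability that unerased symbol $t+1$ arrives at time $n+1$, so its sum over $n$ is $1$. For $t\ge k$, the terms with $n<k+r$ contribute at most the probability of fewer than $r$ erasures in $[k]$. That probability is at most $2^r(1-p/2)^k\le2^r\e^{-kp/2}$. Summing over $n$ gives
\begin{align*}
C\E[\tau]\ge k+\big(1-2^r\e^{-kp/2}\big)^+\sum_{s<r}a_s.
\end{align*}
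With \eqref{eq:as}, this proves the stated bound. The last assertion follows by letting $kp\to\infty$ and then $r\to\infty$.

\subsection{Proof of Theorem \ref{thm:fixed}}\label{sec:pf-fixed}

Put $\theta=\ln(1/p)$. Draw $\Poi(n\theta)$ positions independently and uniformly from $[n]$. Each position is missed independently with probability $p$, so the positions drawn have the law of the unerased set. The corresponding vectors $\bm g_i$ are independent samples from the empirical distribution of $\bm g_1,\dots,\bm g_n$.

Condition on the number of samples and apply Lemma \ref{lem:avg} with the general linear group. Then remove any atom at zero, which can only increase the probability of spanning. This gives
\begin{align*}
\Prob[\tau>n]\ge\Prob[\Poi(n\theta)<T],
\end{align*}
where $T$ is the number of uniform nonzero vectors needed to span $\F^k$, independent of the Poisson variable. The right-hand side is nonincreasing in $n\theta$, so
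\begin{align*}
\E[\tau]\ge\frac1\theta\int_0^\infty\Prob[\Poi(u)<T]\,\mathrm du=\frac{\E[T]}\theta.
\end{align*}
Since $\E[T]=(1-2^{-k})(k+c_k)$ and $C/\theta\to1$ as $p\to1$, Theorem \ref{thm:fixed} follows.

\subsection{Proof of Theorem \ref{thm:nonlinear}}\label{sec:pf-nonlinear}

\emph{Achievability.} Suppose that $m$ message bits are erased and that the overall parity is not. We bound the mean number of unerased checks. For $m\le1$ it equals $m$.

For $m\ge2$, the overall parity leaves an affine space of candidates of dimension $m-1$. Add the first unerased quadratic check to each later one. This produces uniform linear checks, independent of each other and of the first quadratic check. They reduce the affine space to two candidates after $m-3+c_{m-1}$ steps on average. With probability $1/2$, the first quadratic check distinguishes these two. Otherwise two more steps are needed on average. The total is at most
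\begin{align*}
2+(m-3+c_{m-1})+1=m+c_{m-1}.
\end{align*}

For $m=3$ we compute exactly. On the erased bits, the four candidates form a coset of $\{000,110,101,011\}$. Over such a coset the quadratic form sums to $1$, and every linear form sums to $0$. The first quadratic check therefore splits the candidates into groups of sizes one and three. With probability $3/4$, the message is in the larger group. Three points are affinely independent, so each later check removes each of its two rivals independently with probability $1/2$. Removing both takes $8/3$ checks on average. The total is $2+\frac34\cdot\frac83=4$, which is $3+c_2-\frac13$.

The overall parity is erased with probability $p\to0$. In that case at most $m+1+c$ unerased checks are needed on average. Averaging over $m$ proves \eqref{eq:nl-upper}.

\emph{Converse.} Fix any code with $\E[\tau]<\infty$, and use the best stopping rule. We remove all erasures after time $k$, which can only decrease $\tau$.

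The first $k$ symbols place each message at a vertex of the cube $\F^k$. Call a vertex a \emph{hole} if it holds no message, and let $h$ be the fraction of holes. At every other vertex choose one message as its \emph{representative}, and call that message's symbols after time $k$ the \emph{label} of the vertex. The remaining messages form a fraction $h$ of all messages. Call an edge \emph{bad} if both ends have labels and these begin with the same symbol. Let $\delta$ be the fraction of bad edges.

Suppose that, without erasures, a message is identified at time $k-j$. Then $2^j-1\ge j$ holes extend its first $k-j$ symbols. These sets of holes are disjoint for different messages, and erasures only delay decoding. Hence
\begin{align}
\E[(k-\tau)^+]\le h.\label{eq:early}
\end{align}

Let $A_m$ be the mean of $(\tau-k)^+$ given $m$ erasures in $[k]$. We prove that $A_m\ge m$ for all $m$, and that
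\begin{align}
\begin{aligned}
A_0&\ge2h,\qquad A_1\ge1+\delta-h,\\
A_2&\ge3-4\delta-7h-O(k^{-1/2}),\\
A_3&\ge4-5\delta-12h-O(k^{-1/2}).
\end{aligned}\label{eq:Am}
\end{align}

For a fixed erasure pattern, the unerased symbols up to time $\max\{\tau,k\}$ form a prefix code for $2^k$ messages. This gives $A_m\ge m$. Likewise, $n\ge1$ messages at one vertex need a total of at least $n\log_2n\ge2(n-1)$ further symbols. This gives $A_0\ge2h$.

A message that is not a representative has $\tau>k$. Such messages contribute at least $h$ to every $A_m$, and it remains to count the representatives. For $m=1$, a representative needs one more symbol if its neighbor in the erased direction is not a hole. It needs two if that edge is bad. The contribution is at least $1-2h+\delta$, which gives the bound on $A_1$.

For $m=2,3$, let $\bm y$ be a uniform vertex, and let $i_1,i_2,i_3$ be distinct uniform directions. Put $\bm z_a=\bm y+\bm e_{i_a}$ for $a\le3$ and $\bm z_4=\bm y+\bm e_{i_1}+\bm e_{i_2}+\bm e_{i_3}$. Let $P_j(t)$ be the probability that $\bm z_1,\dots,\bm z_j$ all have labels and that these agree in their first $t$ symbols.

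The two ends of a path of two edges have labels with the same first symbol if the path contains no hole and no bad edge. The points $\bm z_1,\dots,\bm z_4$ are joined by five edges through $\bm y$ and $\bm y+\bm e_{i_1}+\bm e_{i_2}$. The union bound gives
\begin{align}
\begin{aligned}
P_2(0)&\ge1-2h,&P_2(1)&\ge1-3h-2\delta,\\
P_4(0)&\ge1-4h,&P_4(1)&\ge1-6h-5\delta.
\end{aligned}\label{eq:union}
\end{align}
For a binary word $u$, let $x_u$ be the fraction of the $k$ neighbors of $\bm y$ that have a label beginning with $u$. Then $x_u=x_{u0}+x_{u1}$ and $\E[x_\emptyset]=1-h$. Comparing sampling with and without replacement gives
\begin{align}
P_j(t)=\E\Big[\sum_{|u|=t}x_u^j\Big]+O(1/k),\quad j=2,3.\label{eq:moments}
\end{align}
Let $L=\lceil\sqrt k\rceil$.

When $i_1$ and $i_2$ are erased, the first $k$ outputs do not distinguish $\bm z_1$ from $\bm z_2$. So the representatives contribute at least $\sum_{t<L}P_2(t)$ to $A_2$. For $t\ge1$, the Cauchy--Schwarz inequality gives $\sum_{|u|=t}x_u^2\ge2^{1-t}(x_0^2+x_1^2)$. The contribution is therefore at least $P_2(0)+2P_2(1)-O(k^{-1/2})$. With \eqref{eq:union}, this gives the bound on $A_2$.

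When $i_1,i_2,i_3$ are erased, the first $k$ outputs do not distinguish $\bm z_1,\dots,\bm z_4$. As above, $A_3\ge LP_2(L)$. The desired bound is trivial if $A_3\ge4$, so we may assume $P_2(L)\le4/L$.

Group the labeled points among $\bm z_1,\dots,\bm z_4$ by their first $t$ label symbols. No member of a group of size $n\ge2$ is decoded by time $k+t$. For $n\le4$, the expression
\begin{align*}
2\binom n2-3\binom n3+4\binom n4
\end{align*}
equals $n$ if $n\ge2$ and is zero otherwise. All six pairs of the four points have the same law, as do all four triples. So the representatives contribute to $A_3$ at least
\begin{align}
\sum_{t<L}\Big(3\big(P_2(t)-P_3(t)\big)+P_4(t)\Big).\label{eq:three}
\end{align}

Define $V(x)=2x^2-\frac43x^3$. If $a,b\ge0$ and $x=a+b\le1$, then
\begin{align*}
V(x)-V(a)-V(b)=4ab(1-x)\le x^2-x^3.
\end{align*}
Apply this to $x_u=x_{u0}+x_{u1}$ and sum over $|u|<L$. By \eqref{eq:moments},
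\begin{align*}
&\sum_{t<L}\big(P_2(t)-P_3(t)\big)\\
&\quad\ge\E[V(x_\emptyset)]-\E\Big[\sum_{|u|=L}V(x_u)\Big]-O(k^{-1/2})\\
&\quad\ge\tfrac23-h-O(k^{-1/2}).
\end{align*}
The last step uses $x-\frac13\le V(x)\le2x^2$ on $[0,1]$ and $P_2(L)\le4/L$. By \eqref{eq:union}, the sum \eqref{eq:three} is at least $4-5\delta-13h-O(k^{-1/2})$. This completes the proof of \eqref{eq:Am}.

Let $\beta_m=\binom km p^m(1-p)^{k-m}$. From \eqref{eq:early}, \eqref{eq:Am} and $A_m\ge m$,
\begin{align*}
\E[\tau]-k-kp&\ge\beta_2+\beta_3+\delta(\beta_1-4\beta_2-5\beta_3)\\
&\quad+h(2\beta_0-\beta_1-7\beta_2-12\beta_3-1)\\
&\quad-O(k^{-1/2}).
\end{align*}
After multiplication by $\e^\lambda$, the coefficients of $\delta$ and $h$ tend to
\begin{align*}
\lambda-2\lambda^2-\tfrac56\lambda^3\quad\text{and}\quad2-\lambda-\tfrac72\lambda^2-2\lambda^3-\e^\lambda.
\end{align*}
Both are positive for $0<\lambda\le1/4$, so those terms can be dropped for large $k$. Now \eqref{eq:convert} gives \eqref{eq:nl-lower}, and Theorem \ref{thm:nonlinear} is proved.

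\section{Conclusion}\label{sec:conclusion}

For zero-error linear VLSF codes on the BEC, achievability and converse now agree up to a term that vanishes with $k$, uniformly in $p$. The limiting overhead depends only on the expected number $kp$ of erased message bits. One overall parity check followed by a random fountain is asymptotically optimal up to $kp\approx0.86$. Beyond that point it pays to stagger the times at which the bits enter the checks, and the overhead approaches the Erd\H{o}s--Borwein constant.

We have not determined the optimum over unrestricted codes. Our converse for them covers only $kp\to\lambda\le1/4$, where it matches the quadratic code through third order in $\lambda$. The exact counterpart of $\Psi$ for unrestricted codes is left open. So is the question of whether Theorem \ref{thm:main} holds for all pattern-based codes when $kp$ is bounded.

\begin{thebibliography}{13}

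\bibitem{Polyanskiy2011}
Y.~Polyanskiy, H.~V. Poor, and S.~Verd\'u, ``Feedback in the non-asymptotic regime,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~8, pp. 4903--4925, 2011.

\bibitem{Devassy2016}
R.~Devassy, G.~Durisi, B.~Lindqvist, W.~Yang, and M.~Dalai, ``Nonasymptotic coding-rate bounds for binary erasure channels with feedback,'' arXiv:1607.06837, 2016.

\bibitem{Heidarzadeh2019}
A.~Heidarzadeh, J.-F. Chamberland, R.~D. Wesel, and P.~Parag, ``A systematic approach to incremental redundancy with application to erasure channels,'' \emph{IEEE Trans. Commun.}, vol.~67, no.~4, 2019.

\bibitem{Yang2023}
H.~Yang and R.~D. Wesel, ``Systematic transmission with fountain parity checks for erasure channels with stop feedback,'' arXiv:2307.14507, 2023.

\bibitem{Yavas2026}
R.~C. Yavas, ``A tight second-order converse bound for variable-length feedback codes,'' arXiv:2609.11368, 2026.

\bibitem{Kong2026}
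X.~Kong, O.~Elishco, C.~Wang, and T.~M. Duman, ``The coverage depth problem in distributed DNA data storage,'' arXiv:2610.02931, 2026.

\bibitem{Gross2026}
R.~Gross, Y.~Grunbaum, M.~Bertuzzo, E.~Yaakobi, and A.~Ravagnani, ``Optimal codes for the coverage depth problem and the performance of random codes,'' arXiv:2610.07370, 2026.

\bibitem{Anari2018}
N.~Anari, S.~Oveis Gharan, and C.~Vinzant, ``Log-concave polynomials, entropy, and a deterministic approximation algorithm for counting bases of matroids,'' in \emph{Proc. IEEE Symp. Found. Comput. Sci.}, 2018.

\bibitem{Branden2020}
P.~Br\"and\'en and J.~Huh, ``Lorentzian polynomials,'' \emph{Ann. of Math.}, vol.~192, no.~3, pp. 821--891, 2020.

\bibitem{Lazaro2011}
F.~L\'azaro Blasco and G.~Liva, ``On the concatenation of non-binary random linear fountain codes with maximum distance separable codes,'' arXiv:1111.3166, 2011.

\bibitem{Sejdinovic2009}
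D.~Sejdinovi\'c, D.~Vukobratovi\'c, A.~Doufexi, V.~\v{S}enk, and R.~J. Piechocki, ``Expanding window fountain codes for unequal error protection,'' \emph{IEEE Trans. Commun.}, vol.~57, no.~9, 2009.

\bibitem{Motzkin1965}
T.~S. Motzkin and E.~G. Straus, ``Maxima for graphs and a new proof of a theorem of Tur\'an,'' \emph{Canad. J. Math.}, vol.~17, pp. 533--540, 1965.

\bibitem{vanderPol2025}
J.~van~der Pol, Z.~Walsh, and M.~C. Wigal, ``Tur\'an densities for matroid basis hypergraphs,'' preprint, 2025.

\end{thebibliography}

\end{document}
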